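# Logarithmic approximation of lost utility in CDMA downlinks with power limits and mobile users

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the allocation of discrete downlink rates in a CDMA network with any number of cells, arbitrary channel gains, limited transmit powers and moving users. Serving stations are given, utilities are nondecreasing, and the objective is to minimize the lost utility plus the cost of rate changes. Suppose there are $n$ users, $K$ rates and $T$ time slots, and let $\kappa$ be the largest ratio of interference plus noise to noise that the power limits allow. We give a randomized polynomial time algorithm that always meets all quality targets and power limits, and whose expected cost is $O(\log(nKT\kappa))$ times the optimum. An online version is $O(\log(nK)\log(nKT\kappa))$-competitive against an oblivious adversary. Unless $NP\subseteq BPP$, polynomial time algorithms cannot avoid a factor $\log n$ offline or a factor $\log n\log T$ online, even for $K=2$ and $\kappa\le2$. Under the same assumption, the general problem has no polylogarithmic ratio independent of $\kappa$.

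**Keywords:** CDMA, downlink rate allocation, power limits, mobility, link removal, randomized rounding, online algorithm.

**AMS Subject Classifications:** 90B18, 90C27, 68W25, 68W27

## 1 Introduction

When a Code Division Multiple Access (CDMA) network cannot support all requested rates, some users have to be slowed down or dropped. These decisions interact throughout the network. Power spent on one user forces other stations to raise their powers, and this feeds back to the first station. The interactions also change as users move. An operator wants to keep the powers within their limits while giving up little service and changing rates rarely.

Boucherie, Bumb, Endrayanto and Woeginger [5] give a fully polynomial approximation scheme for maximizing utility in two cells with static users and unlimited power. They leave open how to handle mobility and limited powers. The question of which users to remove from a general network goes back to Zander [21]. It is NP-hard [4], and has been treated by gradual removal [4] and by deflation heuristics based on continuous relaxations [17, 18]. We know of no polylogarithmic guarantee for the number of removed users. The algorithms of [13, 14] approximate the *served* utility under geometric path loss, and [12] treats arbitrary gains with fixed powers when more than half of the links can be served. These guarantees do not bound the ratio between the loss and the optimal loss.

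For arbitrary gains, maximizing the served utility contains the independent set problem, so the guarantee of [5] cannot be extended. We therefore approximate the *lost* utility. The two objectives have the same optimal solutions, and the loss is the more demanding measure in a network that can serve almost all of its demand.

In this paper we treat mobility and power limits together, for any number of cells. We assume given serving stations and nondecreasing utilities. Gains may change arbitrarily between slots, and rate changes may have a cost. With $n,K,T,\kappa$ as in the abstract, the results are as follows.

- A randomized polynomial time algorithm has expected cost $O(\log(nKT\kappa))$ times the optimum (Theorem 9). No quality target or power limit is relaxed. In particular, minimum link removal has an $O(\log(n\kappa))$-approximation. Note that $\log\kappa$ is proportional to the largest noise rise in decibels.
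- Without knowledge of future slots, the expected ratio is $O(\log(nK)\log(nKT\kappa))$, provided the input does not depend on the algorithm's random choices (Theorem 10).
- Unless $NP\subseteq BPP$, the factors $\log n$ offline and $\log n\log T$ online are necessary in polynomial time. With mobility, $\kappa$ cannot be removed from the bounds (Theorem 12).

We write powers as sums over walks and view rate reductions as destroying walks. Saha et al. [19] take this view for the spectral radius of undirected graphs, where they exceed the threshold by a factor $1+\epsilon$. We also use inequalities of Wolsey and knapsack-cover type [7, 15, 20], the round-or-separate approach as in Gupta and Levin [10], and the online covering updates of [2, 6]. Online minimization of rejections under linear capacity constraints is studied in [3].

These methods do not give our bounds directly. The sums over walks may be infinite, and when they are finite, a limit may be exceeded by an exponentially small amount. The ratios for submodular cover in [10, 20] then grow with the bit length of that amount. Our main technical result, Theorem 7, overcomes both difficulties.

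Section 2 describes the model, and Section 3 expresses power feasibility through walks. Section 4 proves the rounding theorem, which Section 5 applies to rate optimization. Section 6 contains the lower bounds and Section 7 lists open questions.

## 2 Model

There are $n$ users, time slots $1,\dots,T$, and rates $0=R_1<\dots<R_K$, with $K\ge2$. In each slot some users are active. An active user $i$ has a serving station $b(i)$, a noise level $N_i>0$, and a gain $g_{ib}\ge0$ from each station $b$, with $g_{i,b(i)}>0$. Station $b$ has power limit $P_b>0$. All these data may vary with the slot, which accounts for movement and handover. We omit the slot from the notation when it is fixed.

Let $p_i$ be the power spent on user $i$, and let $y_b=\sum_{i:b(i)=b}p_i$. As in [5], an active user with rate $r_i>0$ requires

$$
\frac{W}{r_i}\cdot\frac{p_i\,g_{i,b(i)}}{\alpha g_{i,b(i)}(y_{b(i)}-p_i)+\sum_{b\ne b(i)}g_{ib}y_b+N_i}\ \ge\ \epsilon^* .
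$$

Here $W$ is the chip rate, $\alpha\in[0,1]$ is the non-orthogonality factor, and $\epsilon^*>0$ is the quality target. Put $V(r)=\epsilon^*r/(W+\alpha\epsilon^*r)$. Let $\bar g_{ib}=g_{ib}$ for $b\ne b(i)$, and $\bar g_{i,b(i)}=\alpha g_{i,b(i)}$. The requirement becomes

$$
p_i\,g_{i,b(i)}\ \ge\ V(r_i)\Big(N_i+\sum_b\bar g_{ib}y_b\Big). \tag{1}
$$

A rate vector is *feasible* in a slot if some $p\ge0$ satisfies (1) for all active users and $y_b\le P_b$ for all stations. Define

$$
\kappa=\max\Big(1+\frac1{N_i}\sum_b\bar g_{ib}P_b\Big),
$$

where the maximum is over all slots and active users.

User $i$ has a nondecreasing utility $U_{it}$ in slot $t$, and hence a loss $L_{it}(r)=U_{it}(R_K)-U_{it}(r)$. An inactive user keeps a nominal rate, needs no power and has zero loss. Each change of the rate of user $i$ costs $s_i\ge0$, and initially $r_i(0)=R_K$. The problem is

$$
(P)\qquad
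\begin{aligned}
\min\ \ &\sum_{t=1}^T\sum_{i=1}^n\Big(L_{it}(r_i(t))+s_i\,\mathbf 1[r_i(t)\ne r_i(t-1)]\Big)\\
\text{s.t. }\ &r(t)\in\{R_1,\dots,R_K\}^n\text{ is feasible in slot }t,\quad t=1,\dots,T.
\end{aligned}
$$

We denote its optimal value by $OPT$. The static problem is the case $T=1$, $s=0$. In the online problem, $r(t)$ is chosen after seeing slot $t$ and before seeing slot $t+1$. The input is fixed in advance, that is, the adversary is oblivious.

All data are rational, and algorithms may sample events of rational probability.

## 3 Transmit power feasibility

In this section we fix a slot and describe its feasible rate vectors by walks in a weighted digraph.

For each active user $i$ and each $1\le j<K$, create a vertex $v=(i,j)$. It represents the increase from $R_j$ to $R_{j+1}$. Write $b(v)=b(i)$ and set

$$
d_v=\frac{(V(R_{j+1})-V(R_j))N_i}{g_{i,b(i)}},\qquad
A_{vw}=\frac{\bar g_{i,b(w)}\,d_w}{N_i},\qquad
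C_{bv}=\frac{d_v}{P_b}\,\mathbf 1[b(v)=b].
$$

Add a *sink* $*$ with $A_{v*}=1$ for all $v\ne *$. The sink has no outgoing arcs, and its column in $C$ is zero. The *weight* of a walk is the product of the entries of $A$ along it.

The *restriction* $(i,j)$ imposes $r_i\le R_j$. It *removes* the vertices $(i,j')$ with $j'\ge j$. A set $X$ of restrictions *hits* a walk or a vertex set if it removes one of its vertices. Otherwise the walk or set *avoids* $X$. Let $q^X_v\in[0,\infty]$ be the total weight of the walks from $v$ to $*$ that avoid $X$. Then $q^X_*=1$, and $q^X_v\ge1$ for every vertex not removed. We use the convention $0\cdot\infty=0$.

**Lemma 1** *The highest rates permitted by $X$ are feasible if and only if $Cq^X\le\mathbf 1$. In that case $q^X_v\le\kappa$ for all $v$.*

**Proof** The values $d_v$ of the remaining vertices of user $i$ sum to $V(r_i)N_i/g_{i,b(i)}$. On the remaining vertices other than the sink, $q^X$ is the least nonnegative solution of $q\ge\mathbf 1+Aq$, and it satisfies this system with equality.

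Let $p$ be a feasible power vector, and put $\tilde q_v=1+\sum_b\bar g_{ib}y_b/N_i\le\kappa$ for each remaining $v=(i,j)$. By (1), $y_b\ge\sum_{b(w)=b}d_w\tilde q_w$, where the sum is over remaining vertices. Hence $\tilde q\ge\mathbf 1+A\tilde q$ and $C\tilde q\le\mathbf 1$. Thus $q^X\le\tilde q$, which gives both bounds.

Conversely, if $Cq^X\le\mathbf 1$, then $q^X$ is finite. The powers $p_i=\sum_j d_{(i,j)}q^X_{(i,j)}$ satisfy (1) with equality and respect the limits. ■

From now on, a *system* consists of a weighted digraph with a sink as above, restrictions that remove sets of non-sink vertices, a matrix $C\ge0$ with zero sink column, and a number $\kappa\ge1$. A set $X$ is *feasible* if $Cq^X\le\mathbf 1$. We require that feasibility implies $q^X\le\kappa\mathbf 1$. Let $\nu\ge2$ bound the numbers of vertices, restrictions and nonzero rows of $C$. For a slot we may take $\nu=nK$.

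Supersets of feasible sets are feasible. Imposing some restrictions permanently and deleting the vertices they remove gives another system.

The total weight of the walks between two vertices in a subgraph can be computed in polynomial time. Keep only the vertices that lie on such a walk of positive weight, and let $B$ be the resulting matrix. The sum is finite exactly when the Perron-Frobenius eigenvalue of $B$ is below one, that is, when $I-B$ has a nonnegative inverse. It is then an entry of that inverse.

The model of [5], which has no power limits, also leads to a system.

**Lemma 2** *Suppose that powers are unlimited and all $\bar g_{ib}$ are positive. Then feasibility in a slot is described by a system, computable in polynomial time, with $\nu=nK$ and with $\kappa$ equal to*
$$\Gamma=\max_i\frac{\max_b\bar g_{ib}}{\min_b\bar g_{ib}} .$$

**Proof** By scaling $p$, the rates are feasible exactly when some $p\ge0$ satisfies $p_ig_{i,b(i)}>V(r_i)\sum_b\bar g_{ib}y_b$ for all active users with positive rate. Put $N_i'=\min_b\bar g_{ib}$ and $\bar g'_{ib}=\bar g_{ib}-N'_i$. Then

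$$\sum_b\bar g_{ib}y_b=N'_i\sum_by_b+\sum_b\bar g'_{ib}y_b .$$

A solution of (1) for the data $N',\bar g'$ with $\sum_by_b<1$ therefore satisfies the strict inequalities. Conversely, scaling a nonzero solution of the strict inequalities to total power slightly below one gives such a solution of (1).

The least total power for the primed data, when finite, is obtained from a rational linear system. Its denominator is thus at most $2^\sigma$, for a computable and polynomially bounded $\sigma\ge1$ that does not depend on the rates. So we may impose the single limit $\sum_by_b\le1-2^{-\sigma}$. The proof of Lemma 1 now applies with one row in $C$. It gives $q^X_v\le1+\max_b\bar g'_{ib}/N'_i\le\Gamma$. ■

## 4 The rounding problem

Fix a system, a rational vector $x\ge0$ indexed by its restrictions, and $\delta\in(0,\frac12]$. Let $Y(\lambda x)$ be the random set that contains each restriction $a$ independently with probability $\min\{1,\lambda x_a\}$.

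A *cut* is a vector $z$ with entries in $[0,1]$ and $z\cdot x\le1$. It is *valid for* $X$ if $z(X)=\sum_{a\in X}z_a\ge1$. We want either to confirm that $Y(\lambda x)$ is likely to be feasible for a logarithmic $\lambda$, or to find a cut that is valid for an unknown optimal solution. There are three steps.

- We divide walks into short pieces, called hops, and detect an excessive weight of hops with a branching process.
- We use this process to find either a cut or a scaling under which the hops have small total weight.
- Given such a scaling, we show that a first sample makes all powers finite. Unless it reveals a cut, a second sample then brings the powers within their limits.

Put

$$
Q=3\nu\lceil\log_2 4\kappa\rceil\lceil1/\delta\rceil,\qquad M=Q^7 .
$$

Let $h$ be the least positive integer with $Q^h\ge\kappa$, and put

$$
\eta=\frac1{8(h+3)},\qquad k=\frac{3\lceil\log_2M\rceil}{\eta}.
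$$

Since $h\log Q\le\log\kappa+\log Q$, we have

$$
k=O(\log(\nu\kappa/\delta)),\qquad e^{-k\eta}\le M^{-3},\qquad Q\ge12\nu,\qquad 3/Q\le\delta. \tag{2}
$$

The *mass* $\mu(S)$ of a vertex set or walk $S$ is the sum of $x_a$ over the restrictions that hit it. Each restriction counts once, however often a walk returns to a vertex. Mass is monotone and subadditive, and $S$ avoids $Y(kx)$ with probability at most $e^{-k\mu(S)}$.

A *hop* is a walk with at least one step and mass less than $2\eta$, whose last vertex does not occur earlier in the walk. Let $F_{uv}\in[0,\infty]$ be the total weight of the hops from $u$ to $v$. A *certificate* is a vector $\phi$ on the vertices such that

$$
\phi_*=1,\qquad 1\le\phi_v\le\kappa\ \text{ for all }v,\qquad F\phi\le2M\phi. \tag{3}
$$

We start with the first step. Since mass depends on the whole set of visited vertices, we test (3) by sampling instead of computing $F$. Exploring a large tree by cloning particles is an idea familiar from [1].

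Given $\phi>0$ and a vertex $u$, start with a root particle of type $(\{u\},u)$. Consider a particle of type $(S,v)$ and a vertex $w\notin S$ with $\mu(S\cup\{w\})<2\eta$. Let $H(S,v,w)$ be the total weight of the walks from $v$ to $w$ that stay in $S$ until their last step. The particle has

$$\big\lfloor H(S,v,w)\,\phi_w/\phi_v+\xi\big\rfloor$$

children of type $(S\cup\{w\},w)$, where each $\xi$ is an independent uniform variable on $[0,1)$. If $H(S,v,w)=\infty$, it has infinitely many.

Splitting a hop at its first visits to new vertices shows that

$$
\mathbb E[\text{number of non-root particles of type }(S,v)]
=\frac{\phi_v}{\phi_u}\cdot(\text{weight of the hops from $u$ to $v$ with vertex set }S). \tag{4}
$$

A *trial* runs this process until it dies out or has produced $M$ non-root particles. In the second case it *succeeds*. A trial takes time polynomial in $M$ and the input size.

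**Lemma 3** *If $F\phi\le2M\phi$ fails, then there is a vertex from which a trial succeeds with probability at least $1/(4\nu)$.*

**Proof** Replace $A$ by $\theta A$, with $0\le\theta\le1$. Let $\Lambda(\theta)$ be the largest expected total size of the process over all roots. By (4), $\Lambda(0)=1$ and $\Lambda(1)>2M+1$.

For each root, the expected size is a power series in $\theta$ with nonnegative coefficients. It is a finite sum of products of entries of matrix inverses, so it represents a rational function. If its radius of convergence is finite, it has a pole of that modulus and hence tends to infinity at that radius. Therefore $\Lambda$ is continuous as a map into $[1,\infty]$, and we can choose $\theta$ with $\Lambda=\Lambda(\theta)=2M+1$. The numbers of children are monotone in $\theta$, so it suffices to prove the claim for this $\theta$.

For a particle $P$ of type $(S,v)$, let $m(P)$ be the expected size of its subtree, including $P$, given its type. The continuations that its descendants represent are hops from $v$. As in (4), this gives $m(P)\le\Lambda$.

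The number $N$ of children of a given type satisfies $\mathbb E[N(N-1)]\le(\mathbb EN)^2$, and different types are independent. Hence the expected number of ordered pairs of particles whose lowest common ancestor is $P$ is at most

$$1+2(m(P)-1)+(m(P)-1)^2=m(P)^2 .$$

Choose a root for which the total size $Z$ has mean $\Lambda$. Every particle lies in at most $\nu$ subtrees, because $S$ grows in each generation. Thus

$$
\mathbb EZ^2\le\mathbb E\sum_Pm(P)^2\le\Lambda\,\mathbb E\sum_Pm(P)\le\Lambda\nu\,\mathbb EZ=\nu\Lambda^2 .
$$

The Paley-Zygmund inequality gives $\Pr(Z>\Lambda/2)\ge1/(4\nu)$. Finally, $Z>\Lambda/2$ implies $Z\ge M+1$. ■

For the second step, consider the following *labelling procedure*. It starts with $\phi=\mathbf 1$ and works in rounds.

- Run $Q^2$ trials from each non-sink vertex, stopping at the first success. If there is no success, the procedure ends and *passes*.
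- If a trial from $u$ succeeds, choose one of its $M$ non-root particles uniformly, say of type $(S,v)$. Store a pointer from the pair $(u,2\phi_u)$ to the pair $(v,\phi_v)$, and mark it with $S$. Then double $\phi_u$.
- If $\phi_u\le\kappa$, start a new round. Otherwise follow the pointers from $(u,\phi_u)$ until a pair with label $1$ is reached or $h$ pointers have been used. Return the indicator vector $z$ of the restrictions that hit at least one of the sets marking these pointers.

The returned vector is a cut, since $z\cdot x\le2\eta h\le1$. There are at most $\nu(1+\log_2\kappa)\le Q$ rounds, and hence at most $\nu Q^3$ trials.

**Lemma 4** *a) If no certificate exists, the procedure passes with probability at most $1/Q$.*

*b) For each fixed feasible $X$, it returns a cut that is not valid for $X$ with probability at most $1/Q$.*

**Proof** a) At the start of every round, $\phi$ satisfies the first two conditions of (3), so it violates the third. By Lemma 3, the round has no success with probability at most $e^{-Q^2/(4\nu)}\le e^{-Q}$. Summing over the rounds gives $Qe^{-Q}\le1/Q$.

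b) Write $q=q^X$, and let $u\ne v$ be vertices not removed by $X$. Appending a walk from $v$ to $*$ to a hop from $u$ to $v$ is injective, because the hop ends at the first visit to $v$. Therefore the hops from $u$ to $v$ that avoid $X$ have total weight at most $q_u/q_v$.

In a trial from $u$, call a non-root particle of type $(S,v)$ *bad* if $S$ avoids $X$ and

$$\frac{q_v}{\phi_v}>\frac1Q\cdot\frac{q_u}{2\phi_u}.$$

If this inequality holds for $v$, then by (4) the expected number of bad particles ending at $v$ is at most $q_u\phi_v/(q_v\phi_u)<2Q$. Given the history, a trial therefore succeeds and selects a bad particle with probability at most $2\nu Q/M$. The probability that this ever happens is at most $2\nu^2Q^4/M\le1/Q$.

Suppose that no bad particle is selected and that the returned cut is not valid for $X$. Then all sets on the followed pointers avoid $X$. Give the pair $(v,\ell)$ the value $q_v/\ell$. The first pair has value below $1$, since its label exceeds $\kappa$. Each pointer divides the value by at least $Q$.

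A pair with label $1$ has value at least $1$, so no such pair is reached. Hence $h$ pointers are followed, and the last value is below $Q^{-h}\le1/\kappa$. But the last pair has $q_v\ge1$ and label at most $\kappa$, a contradiction. ■

We turn to the third step. Call a hop *full* if its mass is at least $\eta$, and let $F^Y_{uv}$ be the weight of the full hops from $u$ to $v$ that avoid $Y$. Given a certificate $\phi$, call $Y$ *good* if it removes every vertex of mass at least $\eta$ and satisfies $F^Y\phi\le\phi/M$.

**Lemma 5** *Let $\phi$ be a certificate. Then $Y(kx)$ is good with probability at least $1-1/Q$. If $Y$ is good, then $q^Y$ is finite.*

**Proof** A vertex of mass at least $\eta$ remains with probability at most $M^{-3}$. By (2) and (3), $\mathbb E(F^Y\phi)_u\le2\phi_u/M^2$. Markov's inequality and a union bound show that $Y$ fails to be good with probability at most $3\nu/M\le1/Q$.

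Let $Y$ be good, and consider a walk from $u\ne *$ to the sink that avoids $Y$. Split it at the first vertex where its mass reaches $\eta$, and repeat on the remainder, starting from that vertex.

All vertices of the walk have mass below $\eta$, and the mass of a piece can increase only at a vertex new to that piece. So every piece split off is a full hop. The sink has mass zero, so the final piece is a hop to the sink of mass below $\eta$. Call the number of full hops the *order* of the walk. By (3), $F_{v*}\le2M\phi_v$ for every $v$. Hence the walks of order $j$ from $u$ have total weight at most

$$
\big((F^Y)^j\,2M\phi\big)_u\le2\kappa M^{1-j}. \tag{5}
$$

The sum over $j$ is finite. ■

Now let $Y$ be any set for which $q^Y$ is finite, and let $C_b$ be a row with *excess* $\rho=C_bq^Y-1>0$. For a set $Z$ of restrictions, define

$$
f(Z)=C_bq^Y-C_bq^{Y\cup Z},\qquad z_a=\min\{1,f(\{a\})/\rho\}. \tag{6}
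$$

Give each walk $\pi$ from a vertex $v$ to the sink that avoids $Y$ a *load* $\omega(\pi)$, equal to $C_{bv}$ times its weight. Then $f(Z)$ is the total load of the walks hit by $Z$.

If $X$ is feasible, then so is $X\cup Y$. Hence $\sum_{a\in X}f(\{a\})\ge f(X)\ge\rho$, and so $z(X)\ge1$. Call $Y$ *revealing* if $q^Y$ is finite and $z\cdot x\le1$ for some row with positive excess. We can check this in polynomial time, and a revealing set gives a cut that is valid for every feasible $X$.

The next lemma removes the whole excess, however small it is. It relies on the noise, which allows every walk to step to the sink. As a result, very long walks carry little load compared with their own initial pieces.

Let $(Z_s)_{s\ge0}$ be the increasing random set that each restriction $a$ joins at an independent exponential time of rate $x_a$.

**Lemma 6** *If $Y$ is good and not revealing, then $Y\cup Z_k$ is feasible with probability at least $1-1/Q$.*

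**Proof** Fix a row with excess $\rho>0$. It suffices to show that $\Pr(f(Z_k)<\rho)\le3M^{-3}$, as there are at most $\nu$ such rows.

Let $\omega_j$ be the total load of the walks of order $j$. Any first full hop can be completed, by one step of weight $1$ to the sink, to a walk of order $1$. So the first full hops, weighted by $C_{bv}$ at their starting vertex $v$, have total weight at most $\omega_1$. Applying (5) to the remainder of a walk and using $\kappa\le M^h$, we get

$$\omega_j\le2\kappa M^{2-j}\omega_1\le2M^{h+2-j}\omega_1\qquad(j\ge1).$$

A walk of order $j$ has mass at most $2\eta(j+1)$. This is at most $\frac14$ for $j\le h+2$, and at most $(i+1)/4$ for $j=h+2+i$. Hence, for every set $Z$,

$$
\sum_{\pi\text{ hit by }Z}\omega(\pi)\mu(\pi)\ \le\ \frac{f(Z)}4+\omega_1\sum_{i\ge1}\frac{i+1}{2M^{i}}\ \le\ \frac{f(Z)}4+\frac{\omega_1}8. \tag{7}
$$

Suppose first that $\omega_1\ge2\rho$. Each walk of order $1$ avoids $Z_k$ with probability at most $e^{-k\eta}\le M^{-3}$. By Markov's inequality, $Z_k$ hits at least half of their load, except with probability $2M^{-3}$. In that event $f(Z_k)\ge\rho$.

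Suppose now that $\omega_1<2\rho$. Let $Z$ satisfy $f(Z)<\rho$, and put $\Delta_a=f(Z\cup\{a\})-f(Z)$. The difference $f(\{a\})-\Delta_a$ is the load of the walks hit by both $a$ and $Z$. Summing these differences with coefficients $x_a$ gives the left side of (7), which is at most $\rho/2$. Since $Y$ is not revealing,

$$
\sum_ax_a\min\{1,\Delta_a/\rho\}\ \ge\ z\cdot x-\tfrac12\ \ge\ \tfrac12. \tag{8}
$$

Let $G_s=e^{-f(Z_s)/\rho}\,\mathbf 1[f(Z_s)<\rho]$. When $a$ joins, $G_s$ is multiplied by at most

$$e^{-\Delta_a/\rho}\le1-\tfrac12\min\{1,\Delta_a/\rho\}.$$

By (8), $\frac{d}{ds}\mathbb EG_s\le-\frac14\mathbb EG_s$. Since $G_0=1$ and $\eta\le\frac14$,

$$\Pr(f(Z_k)<\rho)\le e\cdot\mathbb EG_k\le e^{1-k/4}\le3M^{-3}.\qquad■$$

We combine the steps into the following *test*.

- Run the labelling procedure. If it returns a cut, return that cut.
- Otherwise draw $Q^2$ independent copies of $Y(kx)$. If one is revealing, return its cut (6).
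- Otherwise *accept* $x$.

**Theorem 7** *The test runs in time polynomial in the input size and $1/\delta$. With $\lambda=2k=O(\log(\nu\kappa/\delta))$, it has the following properties.*

*a) For each fixed feasible $X$, it returns a cut that is not valid for $X$ with probability at most $\delta$.*

*b) If $Y(\lambda x)$ is infeasible with probability greater than $\delta$, it accepts with probability at most $\delta$.*

**Proof** The running time and part a) follow from the preceding discussion and Lemma 4 b). If no certificate exists, part b) follows from Lemma 4 a).

Suppose a certificate exists. We can couple $Y(2kx)$ so that it contains the union of independent copies of $Y(kx)$ and $Z_k$. By Lemmas 5 and 6,

$$\Pr(Y(\lambda x)\text{ is infeasible})\le2/Q+\Pr(Y(kx)\text{ is revealing}).$$

If the left side exceeds $\delta\ge3/Q$, each sample is revealing with probability greater than $1/Q$. The test then accepts with probability at most $e^{-Q}\le\delta$. ■

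An acceptance in the situation of part b) will be called *wrong*.

## 5 The rate optimization problem

We first account for the cost of rate changes by grouping slots into intervals. This is a standard rent-or-buy device; compare [11].

For each user $i$ and each $j<K$, partition the slots greedily from left to right. Slot $t$ joins the current interval if the sum of the losses $L_{i\tau}(R_j)$ over that interval, including $t$, is at most $s_i$. Otherwise it starts a new interval.

Each interval gives a restriction $a$, which imposes $r_i\le R_j$ during the interval. Its *price* is $c_a=s_i+L_{it_0}(R_j)$, where $t_0$ is the first slot of the interval. Intervals and prices can be determined online.

In each slot, $n(K-1)$ restrictions are *current*, and they are the restrictions of that slot's system. Let $X^*$ be a set of restrictions of least price that is feasible in every slot, and write $OPT'=c(X^*)$.

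**Lemma 8** *We have $OPT'\le3\,OPT$. Conversely, suppose that each bought restriction is imposed from some slot of its interval until the end of the interval, and that users receive their highest permitted rates. Then the cost in $(P)$ is at most three times the price paid.*

**Proof** Consider a maximal run of slots in which an optimal solution gives user $i$ the rate $R_j<R_K$. The solution pays $s_i+L$ for this run, where $L$ is its total loss. Buy the $\ell$ restrictions for $(i,j)$ whose intervals meet the run.

The first slots of these intervals lie in the run, except possibly for the first interval. In that case the first interval has at least two slots, so its loss is at most $s_i$. The total price is therefore at most $(\ell+1)s_i+L$.

Each interval other than the first and the last, together with the slot following it, lies in the run and has loss greater than $s_i$. This counts each slot at most twice, so $(\ell-2)s_i\le2L$. The price is thus at most $3(s_i+L)$. Doing this for all runs gives a set that is feasible in every slot.

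Conversely, a restriction $a$ causes at most two rate changes, each costing at most $c_a$. The loss at rate $R_j$ over its interval is at most $\max\{s_i,L_{it_0}(R_j)\}\le c_a$. ■

Let $\nu=nK$ and $D=\nu T$, so that there are at most $D$ restrictions. Let $\beta\ge0$ be the least number for which $X_0=\{a:c_a\le\beta\}$ is feasible in every slot. Then

$$\beta\le OPT'\le c(X_0)\le D\beta .$$

**Theorem 9** *A randomized polynomial time algorithm always returns a feasible solution of $(P)$, and its expected cost is $O(\log(nKT\kappa))\cdot OPT$.*

**Proof** If $\beta=0$, return $X_0$. Otherwise put $J=\lceil4D\ln D\rceil+1$ and $\delta=1/(DJT)$. For each $B=\beta,2\beta,4\beta,\dots$, up to the first value that is at least $D\beta$, do the following.

- Put $\theta=B/D$. Buy all restrictions of price below $\theta$, and delete the vertices they remove. Give every other restriction the weight $w_a=1$.
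- Put $x_a=4Bw_a/(c_a\sum_{a'}w_{a'})$, and apply the test to every slot.
- If some slot returns a cut $z$, multiply each $w_a$ by $1+\theta z_a/c_a$ and repeat the previous step. Abandon this $B$ after $J$ updates.
- If all slots accept, also buy a fresh sample $Y(\lambda x)$.

Return the cheapest set that is feasible in every slot among $X_0$ and the sets obtained.

Consider a value $B$ with $OPT'\le B\le2OPT'$, and let $X$ be the part of $X^*$ not bought in the first step. There are at most $JT$ tests. By Theorem 7, with probability at least $1-2/D$ all cuts are valid for $X$ and no acceptance is wrong. Assume this is the case.

Since $\theta z_a/c_a\le1$, each update increases $\sum_{a\in X}c_a\ln w_a$ by at least $\theta z(X)/2\ge\theta/2$. It multiplies $\sum_aw_a$ by $1+\theta(z\cdot x)/(4B)\le1+\theta/(4B)$. After $j$ updates,

$$
\frac{j\theta}2\le\sum_{a\in X}c_a\ln w_a\le B\ln\sum_aw_a\le B\ln D+\frac{j\theta}4 .
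$$

Hence $j\le4D\ln D<J$, and the last step is reached. Its sample is infeasible in some slot with probability at most $T\delta\le1/D$.

The first step costs at most $B$, and the sample has expected price at most $\lambda\,c\cdot x\le4\lambda B$. The run fails with probability at most $3/D$, in which case $X_0$ is available. So the expected price is at most $B+4\lambda B+3OPT'$. Since $\lambda=O(\log(nKT\kappa))$, Lemma 8 completes the proof. ■

The online algorithm maintains a nondecreasing vector $x$, with each coordinate starting at zero. Each restriction has an independent threshold $\tau_a$, uniform on $[0,1]$.

In slot $t$, let $\beta_t\ge0$ be the least number for which the set $X_t$ of current restrictions of price at most $\beta_t$ is feasible in that slot. Then $\beta_t\le OPT'$ and $c(X_t)\le\nu\beta_t$. If $\beta_t=0$, buy $X_t$. Otherwise put

$$
\chi=\ln(4\nu^2+2),\qquad\theta_t=\frac{\beta_t}{\nu t^2},\qquad J_t=\lceil4\nu^2t^2\chi\rceil+1,\qquad\delta_t=\frac1{\nu t^2J_t},
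$$

and proceed as follows.

- Buy the current restrictions of price below $\theta_t$. Form the system of the slot with these restrictions, and only these, permanently imposed.
- Test $x$ on this system with parameter $\delta_t$. If a cut $z$ is returned, set its entries below $1/(2\nu)$ to zero. Then increase $x$ so that each $x_a+1/\nu$ is multiplied by $1+\theta_tz_a/c_a$. Repeat until the test accepts or $J_t$ updates have been made.
- Buy all current restrictions with $\tau_a\le\lambda_tx_a$, where $\lambda_t$ is given by Theorem 7 for this slot.
- If the slot is still infeasible, buy $X_t$.

The algorithm needs neither $T$ nor the values of $\kappa$ in future slots.

**Theorem 10** *The online algorithm runs in polynomial time, and its rates are feasible in every slot. Against an oblivious adversary, its expected cost is $O(\log(nK)\log(nKT\kappa))\cdot OPT$.*

**Proof** The last step ensures feasibility, and slot $t$ uses at most $J_t$ tests. The first step costs at most $\sum_t\beta_t/t^2\le2OPT'$ in total.

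An update increases $c\cdot x$ by $\theta_t\sum_az_a(x_a+1/\nu)\le2\theta_t$. A coordinate changes only if $z_a\ge1/(2\nu)$, and then $z\cdot x\le1$ gives $x_a\le2\nu$ before the update. Hence $1+\nu x_a\le4\nu^2+2$ at all times. For every set $X$, the nondecreasing quantity

$$\Psi_X=\sum_{a\in X}c_a\ln(1+\nu x_a)$$

therefore stays between $0$ and $\chi c(X)$.

Suppose a returned cut is valid for $X$. After its small entries are set to zero, $z(X)\ge\frac12$. So the update increases $\Psi_X$ by at least $\theta_t/4$.

Call slot $t$ *faulty* if one of its tests accepts wrongly, or returns a cut that is not valid for both $X^*$ and $X_t$. Both sets are fixed by the input. Theorem 7 therefore bounds the probability of a fault by $3J_t\delta_t=3/(\nu t^2)$.

In a slot that is not faulty, the bound on $\Psi_{X_t}$ allows at most $4\chi\nu\beta_t/\theta_t<J_t$ updates. So the slot ends with an acceptance that is not wrong. The vector $x$ is independent of the thresholds, so the third step then gives a feasible set with probability at least $1-\delta_t$. The last step is thus needed with probability at most $4/(\nu t^2)$, and its expected total price is $O(OPT')$.

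By the bound on $\Psi_{X^*}$, slots that are not faulty contribute at most $8\chi\,OPT'$ to $c\cdot x$. A faulty slot contributes at most $2\theta_tJ_t=O(\nu\chi\beta_t)$. Multiplying by the probability of a fault and summing over $t$, we find that the final vector satisfies $\mathbb E[c\cdot x]=O(\chi\,OPT')$.

Given the evolution of $x$, the third step ever buys $a$ with probability at most $x_a\max_t\lambda_t$, where $x_a$ is the final value. Since $\max_t\lambda_t=O(\log(nKT\kappa))$ and $\chi=O(\log(nK))$, Lemma 8 completes the proof. ■

Two special cases deserve a separate statement.

**Corollary 11** *a) Consider $n$ links with arbitrary cross gains $g_{ij}\ge0$, positive direct gains and noise levels, individual SINR targets, power limits $P_j$ and nonnegative removal costs. A set of links whose removal makes the others feasible can be found in randomized polynomial time, with expected cost $O(\log(n\kappa))$ times the minimum. Here $\kappa=\max_i(1+\sum_{j\ne i}g_{ij}P_j/N_i)$.*

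*b) If powers are unlimited, $\alpha>0$ and all gains are positive, then Theorems 9 and 10 hold with $\kappa$ replaced by the largest value of $\Gamma$ over the slots.*

**Proof** a) Take $T=1$, $s=0$, $K=2$, $\alpha=0$ and $V(R_2)=1$. Give each link its own station, and divide its direct gain by its target.

b) Use Lemma 2 in place of Lemma 1. ■

For the path loss $d^{-\gamma}$ considered in [5], we have $\Gamma\le\Delta^\gamma/\alpha$, where $\Delta$ is the ratio of the largest to the smallest distance between a user and a station.

## 6 Lower bounds

We use three known results. Unless $NP\subseteq BPP$, randomized polynomial time algorithms cannot do any of the following.

- Approximate set cover within a factor $c\log N$, where $N$ is the instance size and $c>0$ is a suitable constant [9].
- Achieve competitive ratio $o(\log n\log T)$ for online set cover with $n$ sets and $T$ elements ([16]; see also [10]).
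- Approximate directed multicut within any polylogarithmic factor. In fact, [8] proves hardness $2^{\Omega(\log^{1-\epsilon}N)}$ for every $\epsilon>0$.

**Theorem 12** *Unless $NP\subseteq BPP$, the following hold for randomized polynomial time algorithms, already for $K=2$.*

*a) The static problem with $\kappa\le2$ and unit losses has no $o(\log n)$-approximation.*

*b) The online problem with $\kappa\le2$ has no $o(\log n\log T)$-competitive algorithm.*

*c) For unrestricted $\kappa$, problem $(P)$ has no approximation ratio that is polylogarithmic in $nT$.*

**Proof** Take $\alpha=0$ and $V(R_2)=1$. Every user has its own station, direct gain $1$ and noise $1$. Gains and switching costs not mentioned are zero.

a) Given a set cover instance, create a user with unit loss for each set and each element. The station of a set has limit $1$. An element lying in $d$ sets has gain $1/d$ from each of their stations, and its own station has limit $2-1/d$. Then $\kappa=2$, and an element can be served exactly when one of its sets is dropped. Dropping an element can be replaced by dropping one of its sets at no extra cost. So solutions correspond to set covers.

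b) Give the users of the sets zero loss and switching costs equal to the costs of the sets. One further user plays the role of the $t$-th element in slot $t$, and its loss exceeds the total cost of the sets. Every cover gives a solution of $(P)$ of the same cost. Conversely, buy a set when its user is first dropped, and buy a set containing the current element whenever the further user is dropped. This gives an online cover of no greater cost.

c) Take a loopless digraph with $m$ weighted arcs and terminal pairs $(\sigma_t,\sigma'_t)$, $t=1,\dots,T$. Each arc becomes a user with zero loss and switching cost equal to its weight. Arc $e$ has gain $1/(2m)$ from the station of every arc that starts where $e$ ends.

Add a user $0$ whose loss exceeds the total weight, and put $G=(2m)^m$. In slot $t$, user $0$ has gain $G$ from the stations of the arcs leaving $\sigma_t$. The arcs entering $\sigma'_t$ have gain $1$ from the station of user $0$. All limits are $8mG$.

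Suppose user $0$ is served in slot $t$. If the served arcs contain a path from $\sigma_t$ to $\sigma'_t$, there is a closed walk of weight at least $1$, and the slot is infeasible. Otherwise no walk from $0$ returns to $0$. Each row of gains among the arcs sums to at most $\frac12$, so

$$q_0\le1+2mG,\qquad q_e\le2+2q_0\le8mG,$$

and the slot is feasible.

Thus every multicut gives a solution of $(P)$ of the same cost. In any solution that always serves user $0$, the arcs that are ever dropped form a multicut of no greater cost. Any other solution costs more than deleting all arcs. ■

For comparison, the standard reduction from independent set applies to the served utility. Use the conventions above with limits $1$ and gain $1/n$ between users that are adjacent in a given graph. Then $\kappa\le2$, and the feasible sets of served users are the independent sets. So the served utility is NP-hard to approximate within $n^{1-\epsilon}$ [22].

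## 7 Summary and further research

For given serving stations and nondecreasing utilities, the cost of keeping a CDMA downlink feasible can be approximated within an expected factor $O(\log(nKT\kappa))$. This holds for any number of cells, arbitrary gains and arbitrary movement, with all power limits and quality targets met exactly. Deciding online against an oblivious adversary costs a further factor $O(\log(nK))$. When $K$, $T$ and $\kappa$ are polynomially bounded in $n$, the best offline ratio is $\Theta(\log n)$, unless $NP\subseteq BPP$.

Three questions remain open. The proof that $\kappa$ cannot be removed uses mobility, and we do not know whether the static problem has a polylogarithmic ratio for all $\kappa$. The algorithms are centralized and their running times have high degree, so fast distributed versions would be valuable. Finally, the lower bounds use arbitrary gains, and geometric path loss may allow better ratios for the lost utility.
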